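# Horizon-Free Oracle Inequalities for Doubly Robust Off-policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The more robust doubly robust (MRDR) method of Farajtabar, Chow and Ghavamzadeh aims at the smallest variance $\sigma_*^2/n$ that a doubly robust (DR) estimator can have over a given model class. Its guarantee is asymptotic, and at a fixed sample size its variance can be arbitrarily larger than this target. We determine how closely the target can be approached with $n$ trajectories. For any class contained in a union of $M$ linear spaces of dimension $\kappa$, we construct an exactly unbiased estimator whose variance is at most $\big(\sigma_*^2+C\,\Psi((\kappa+\log M)/n)\big)/n$. Here $\Psi(u)$ is the part of the second moment of the importance-weighted return that comes from its largest $u$-fraction of values. The constant $C$ is universal, and in particular does not depend on the horizon. The models may be misspecified and unbounded, and the importance ratios may be unbounded. We prove a matching lower bound for linear classes, for every square-integrable tail of the importance ratio.

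## 1 Introduction

When a new policy is too risky to try, its value has to be inferred from trajectories logged under another policy. This task is known as *off-policy evaluation* (OPE). If the logging policy is known, importance sampling (IS) gives an unbiased answer, and *doubly robust* (DR) estimators reduce its variance with a model of the action-value function (Robins et al., 1994; Dudík et al., 2011; Jiang & Li, 2016; Thomas & Brunskill, 2016). The model class rarely contains the truth, so a natural goal is to match the best DR estimator in the class.

Three lines of work bear on this goal. **1) Variance minimization** fits the model by minimizing an estimate of the DR variance (Rubin & van der Laan, 2008; Cao et al., 2009). Farajtabar et al. (2018) developed it for reinforcement learning (RL) under the name MRDR, and Kallus & Uehara (2019) proved that it reaches the goal as $n\to\infty$ for a fixed, bounded class. **2) Finite-sample analysis of DR** has been carried out for one-step problems (Mou et al., 2022; Lee & Ma, 2024). Under misspecification, the leading term of these bounds generally exceeds the best variance in the class. **3) The theory of control variates** gives the correct leading term, but needs bounded classes or conditions on the features (Belomestny et al., 2022; Plassier et al., 2020).

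In this paper, we give a finite-sample guarantee for RL with the correct leading term and an optimal remainder. Our estimator, called *self-correcting doubly robust* (SCDR), keeps revising its model along the trajectory to which it is applied. Each revision uses only the past of that trajectory, which preserves unbiasedness. We first construct SCDR for linear classes with arbitrary features, and then extend it to unions of such classes. The remainder has no logarithmic factor in $n$, and it depends on the horizon only through the law of the importance-weighted return. Finally, we show that the remainder cannot be improved.

## 2 Preliminaries

This section fixes the notation and introduces the quantity in which our bounds are expressed.

### 2.1 Markov Decision Processes

We work with a Markov decision process (MDP) with a measurable state space, a finite action set $\mathcal A$, bounded rewards, horizon $T$, and discount factor $\gamma\in(0,1]$. A trajectory is $\xi=(x_0,a_0,r_0,\dots,x_T)$. The value $\rho^\pi$ of a policy $\pi$ is the expectation of $\sum_{t<T}\gamma^tr_t$ when actions are drawn from $\pi$. Contextual bandits correspond to $T=1$.

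### 2.2 Off-policy Evaluation Problem

We observe $n$ independent trajectories from a known *behavior* policy $\pi_b$ and estimate $\rho=\rho^{\pi_e}$ for a known *evaluation* policy $\pi_e$. Expectations $\mathbb E$ and variances $\mathbb V$ are taken under $\pi_b$. We write $\mathbb E_t$ for the average over $a_t\sim\pi_b(\cdot|x_t)$ given the history $\mathcal H_t=(x_0,a_0,r_0,\dots,x_t)$. The cumulative importance ratio and the importance-weighted return are
$$\omega_{0:t}=\prod_{s=0}^t\frac{\pi_e(a_s|x_s)}{\pi_b(a_s|x_s)},\qquad Y=\sum_{t=0}^{T-1}\gamma^t\omega_{0:t}r_t ,$$
with $\omega_{0:-1}=1$.

**Assumption 1.** $\pi_e(\cdot|x)$ is absolutely continuous with respect to $\pi_b(\cdot|x)$ for every $x$, and $\mathbb EY^2<\infty$.

Under this assumption, step-wise IS, which is the sample mean of $Y$, is unbiased and has finite variance. For $u>0$, define the *tail moment*
$$\Psi(u)=\Psi_Y(u)=\inf_{s\ge0}\big\{su+\mathbb E(Y^2-s)_+\big\}=\int_0^uY^*(v)^2\,dv .$$
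Here $Y^*$ is the decreasing rearrangement of $|Y|$, set to zero beyond $1$. The last equality is the usual formula for conditional value-at-risk (Rockafellar & Uryasev, 2002).

The function $\Psi$ is nondecreasing, equals $\mathbb EY^2$ for $u\ge1$, and tends to zero as $u\to0$. The infimum formula gives, for $c\ge1$ and every random variable $\zeta\in[0,1]$,
$$\Psi(cu)\le c\Psi(u),\qquad \mathbb E[Y^2\zeta]\le\Psi(u)\ \text{ if }\ \mathbb E\zeta\le u. \tag{1}$$
It also shows that the sum of the $k$ largest among $m$ copies of $Y^2$ has expectation at most $m\Psi(k/m)$.

## 3 Existing Approaches to Learning the DR Model

SCDR is built on the control variate form of DR. We recall this form and the known guarantees before stating our results.

### 3.1 Doubly Robust Estimators

A *control variate* is a sum $G=\sum_{t<T}g_t(\mathcal H_t,a_t)$ with $\mathbb E_tg_t=0$. A model $Q=(Q_t)_{t<T}$ defines the control variate
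$$G_Q=\sum_{t<T}\gamma^t\Big(\omega_{0:t}Q_t(x_t,a_t)-\omega_{0:t-1}\sum_a\pi_e(a|x_t)Q_t(x_t,a)\Big).$$
The DR estimator is the sample mean of $Y-G_Q$. For a model class $\mathcal Q$, put
$$\sigma^2(G)=\mathbb V(Y-G),\qquad \sigma_*^2(\mathcal Q)=\inf_{Q\in\mathcal Q}\sigma^2(G_Q),$$
with $\sigma^2(G)=\infty$ if $G\notin L^2$.

By Jensen's inequality, the second moments of the partial sums of $G$ are nondecreasing. Hence $G\in L^2$ if and only if $\mathbb E\sum_tg_t^2<\infty$, and in that case the partial sums form a mean-zero martingale. For control variates $G,G'\in L^2$ and $\Delta=G'-G$, it follows that
$$\mathbb E[GG']=\mathbb E\sum_t\mathbb E_t[g_tg_t'],\qquad \sigma^2(G)-\sigma^2(G')=\mathbb E\big[2(Y-G)\Delta-\Delta^2\big]. \tag{2}$$

### 3.2 Variance Minimization

Theorems 1 and 2 of Farajtabar et al. (2018) express $\sigma^2(G_Q)$, up to a term free of $Q$, as an expectation under $\pi_b$. MRDR minimizes the corresponding sample average, with the aim of attaining $\sigma_*^2$. Kallus & Uehara (2019) establish this asymptotic variance for bounded ratios, bounded models, a compact parameter set, and a unique minimizer. For unrestricted linear models, MRDR has no finite-sample guarantee of this kind.

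**Proposition 1.** *Let MRDR be fitted on $m\ge1$ trajectories and evaluated on $n$ independent ones. There is a family of bandit problems with one-dimensional linear classes, $0\le Y\le2$, and $\sigma_*^2\le1$, over which $n\mathbb V(\hat\rho_{\rm MRDR})$ is unbounded.*

*Proof.* See Appendix A. ∎

### 3.3 Finite-Sample Analyses

For $T=1$, Mou et al. (2022) bound $n$ times the mean squared error by the efficient variance plus a constant multiple of the approximation and estimation errors. Their least squares result assumes a convex compact class and a small-ball condition. Lee & Ma (2024) obtain the multiple one by online learning. Their approximation term is a weighted second moment of the model error, whereas $\sigma_*^2$ involves only the corresponding conditional variance.

Belomestny et al. (2022) prove fast rates for empirical variance minimization over bounded convex classes, of order $\kappa\log n/n$ in the linear case. Plassier et al. (2020) treat linear control variates under a bound on the leverage function.

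In ordinary regression with bounded responses, conditions on the features can be removed by shrinking or truncating the prediction after seeing the test point (Vovk, 2001; Azoury & Warmuth, 2001; Forster & Warmuth, 2002; Mourtada et al., 2021). In RL, the test point is an entire trajectory. Shrinking an early increment by an amount that depends on later states destroys its zero mean. Fitting each time step separately avoids this problem, but multiplies the dimension by $T$.

## 4 Self-Correcting Doubly Robust Estimators

Our main result is the following oracle inequality.

**Theorem 1.** *Let $\mathcal Q$ be contained in the union of $M\ge1$ given linear spaces of models, each of dimension at most $\kappa$, where $\kappa\ge1$. Put $d=\kappa+\log M$. For every $n$, every horizon $T$, and every MDP satisfying Assumption 1, the SCDR estimator is unbiased and*
$$n\,\mathbb V(\hat\rho_{\rm SCDR})\le\sigma_*^2(\mathcal Q)+C\,\Psi(d/n), \tag{3}$$
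*where $C$ is a universal constant.*

*Proof.* See Appendix D. ∎

The proof gives $C=1.5\cdot10^5$, which we have not tried to optimize.

For $n<24$, SCDR is step-wise IS. Otherwise, let $m=\lfloor n/6\rfloor$ and split the data into three folds of size at least $2m$. In each fold, the first $m$ trajectories are used to learn one control variate per linear space (Section 4.1). If $M\ge2$, the next $m$ trajectories are used to combine them (Section 4.2). Call the result $\widehat G_b$ for fold $b\in\mathbb Z/3\mathbb Z$, and set
$$\hat\rho_{\rm SCDR}=\frac1n\sum_b\ \sum_{i\in\text{fold }b+1}\big(Y(\xi^{(i)})-\widehat G_b(\xi^{(i)})\big). \tag{4}$$
This is cross-fitting (Chernozhukov et al., 2018). The cyclic order makes the summands uncorrelated.

### 4.1 SCDR for Linear Classes

The basic operation is a *sweep* along one trajectory. Let $f_t(\mathcal H_t,a_t)\in\mathbb R^k$ satisfy $\mathbb E_tf_t=0$, and write
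$$F_t=\sum_{s\le t}f_s,\quad F=F_{T-1},\quad \Sigma_t=\mathbb E_t[f_tf_t^\top],\quad L=\sum_t\operatorname{tr}\Sigma_t,\quad \Lambda=\max\{L,\max_t|F_t|^2\}.$$
Given $z\in\mathbb R^k$, start from $z_{-1}=z$ and $F_{-1}=0$. For $t=0,\dots,T-1$, compute
$$\lambda_t=\max_{-1\le s<t}|F_s|^2,\qquad \theta_t=\big((1+\lambda_t)I+\Sigma_t\big)^{-1}z_{t-1},\qquad z_t=(1+\lambda_t)\theta_t .$$
The sweep returns
$$G^z=\sum_t\theta_t^\top f_t,\qquad z^+=z_{T-1}+\mathbf 1\{\Lambda\le1\}\,YF .$$
Since $\theta_t$ is a function of $\mathcal H_t$, the sum $G^z$ is a control variate.

The use of $\Sigma_t$ before the response is revealed follows Vovk (2001) and Azoury & Warmuth (2001). The extra shrinkage by $\lambda_t$ pays for the delay until $Y$ is observed at the end of the trajectory.

**Lemma 1.** *We have $G^z\in L^2$, and for every $u\in\mathbb R^k$ with $u^\top F\in L^2$,*
$$\sigma^2(G^z)-\sigma^2(u^\top F)\le|z-u|^2-\mathbb E|z^+-u|^2+9\,\mathbb E\big[Y^2\min(\Lambda,1)\big].$$

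*Proof.* See Appendix B.1. ∎

Let $Q^1,\dots,Q^\kappa$ span the linear class, and put $k=\kappa+1$. A *stage of size $\ell$* updates a control variate $G$ using $4\ell$ new trajectories.

1. Stack the increments of $G,G_{Q^1},\dots,G_{Q^\kappa}$ into $\phi_t\in\mathbb R^k$. Put $S_t=\mathbb E_t[\phi_t\phi_t^\top]$ and $S=\sum_tS_t$. Let $A$ be the sum of $S$ over the first $\ell$ trajectories.
2. On any further trajectory, let $\nu$ be the first $t$ with $\operatorname{range}S_t\not\subseteq\operatorname{range}A$, or $\nu=T$ if there is none. Put $f_t=(A^\dagger)^{1/2}\phi_t\mathbf 1\{t<\nu\}$, where $\dagger$ denotes the pseudoinverse.
3. Start at $z^{(1)}=A^{1/2}e_1$, with $e_1$ the first coordinate vector. Sweep the remaining $3\ell$ trajectories in turn, setting $z^{(i+1)}=(z^{(i)})^+$. Return the function $\frac1{3\ell}\sum_{i=1}^{3\ell}G^{z^{(i)}}$.

Given $m\ge4$ trajectories, we start from $G=0$ and run stages of sizes $1,2,4,\dots$ for as long as the data last. Doubling epochs are a standard way to remove a logarithm (Hazan & Kale, 2014). Here the output of one stage becomes a feature of the next, and the analysis compares it with a point on a segment, as in the star algorithm of Audibert (2007).

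**Proposition 2.** *The final control variate $\widehat G$ is in $L^2$ for almost every training sample, and*
$$\mathbb E\sigma^2(\widehat G)\le\sigma_*^2\big(\operatorname{span}(Q^1,\dots,Q^\kappa)\big)+6000\,\Psi(\kappa/m).$$

*Proof.* See Appendix B.2. ∎

### 4.2 SCDR for Unions of Classes

We now combine $M\ge2$ control variates $G_j=\sum_tg_{t,j}\in L^2$. The usual analysis of exponential weights requires bounded predictions, which we do not have. We therefore add a correction to the entropy. The search for such a function follows the Burkholder method, brought to online learning by Foster et al. (2018).

Let $\mathcal K$ be the set of pairs $(p,q)\in\mathbb R^M\times\mathbb R^M$ such that $p$ is a probability vector and $|q_j|\le p_j$ for all $j$. With $0/0=0\log0=0$, define the continuous function
$$W(p,q)=3000\sum_jp_j\log p_j+(24+\bar y^2)\,v,\qquad \bar y=\sum_jq_j,\qquad v=\sum_j\frac{q_j^2}{p_j}-\bar y^2\ge0 .$$

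**Lemma 2.** *The function $W$ is convex. Let $(p',q')$ be a finitely supported random point of $\mathcal K$ with mean $(p,q)$. Put $\tilde p=(p+p')/2$ and $\dot q=q'-q$. Then*
$$\mathbb EW(p',q')-W(p,q)\ge2\,\mathbb E\Big[\sum_j\frac{\dot q_j^2}{\tilde p_j}-\Big(\sum_j\dot q_j\Big)^2\Big].$$

*Proof.* See Appendix C.1. ∎

The learner maintains two vectors $\alpha,b\in\mathbb R^M$ and a scale $\tau\ge0$. Its potential is
$$U_\tau(\alpha,b)=\max_{(p,q)\in\mathcal K}\big\{p^\top\alpha+\tau q^\top b-\tau^2W(p,q)\big\}.$$
At time $t$, a candidate increment $g:\mathcal A\to\mathbb R$ with $\mathbb E_tg=0$ leads to the update
$$\alpha_j'=\alpha_j-\tfrac12\big(c_j(a_t)+\mathbb E_tc_j\big),\qquad b_j'=b_j+2\delta_j(a_t), \tag{5}$$
where $\delta_j=g_{t,j}-g$ and $c_j=2g\delta_j+\delta_j^2/2$. The learner plays the $g$ that minimizes $\mathbb E_tU_\tau(\alpha',b')$. Actions of zero probability are ignored.

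**Lemma 3.** *The minimizer $g$ exists and is unique. It satisfies $\mathbb E_tU_\tau(\alpha',b')\le U_\tau(\alpha,b)$ and*
$$(\mathbb E_tg^2)^{1/2}\le(\mathbb E_t\max_jg_{t,j}^2)^{1/2}+2\tau .$$

*Proof.* See Appendix C.2. ∎

Let $Y_1,\dots,Y_m$ be the weighted returns of the training trajectories. Let $\Gamma_i$ be the sum of the $\lceil\log M\rceil$ largest values among $Y_1^2,\dots,Y_i^2$, padded with zeros if necessary. Put
$$\tau_i^2=\frac{2\Gamma_{i-1}}{\lceil\log M\rceil},\qquad \widetilde Y_i=Y_i\mathbf 1\{|Y_i|\le\tau_i\}.$$
Start from $\alpha=b=0$. On trajectory $i$, apply the rule above with scale $\tau_i$. At its end, replace $(\alpha,b)$ by $(\alpha+\widetilde Y_ib,0)$.

The rule used on trajectory $i$ defines a control variate $G^{(i)}$ that is determined by the first $i-1$ trajectories. We return $\widehat G=\frac1m\sum_iG^{(i)}$.

**Proposition 3.** *We have $\mathbb E\sigma^2(\widehat G)\le\min_j\sigma^2(G_j)+6004\,\Psi(\lceil\log M\rceil/m)$.*

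*Proof.* See Appendix C.3. ∎

### 4.3 Other Properties of the SCDR Estimators

**Asymptotic Optimality.** Fix the MDP and the policies, and let the class $\mathcal Q_n$ vary with $n$. Since $\Psi(u)\to0$ as $u\to0$, the condition $d=o(n)$ alone gives $n\mathbb V(\hat\rho_{\rm SCDR})\le\sigma_*^2(\mathcal Q_n)+o(1)$. A best model need not be unique or even exist.

**Rates.** If $|Y|\le B$, the remainder in (3) is at most $CB^2d/n$. If $\mathbb E|Y|^s<\infty$ for some $s>2$, Hölder's inequality bounds it by $C(\mathbb E|Y|^s)^{2/s}(d/n)^{1-2/s}$.

**Nonlinear Models.** For $\kappa$-sparse combinations of $D$ features, $d\le\kappa+\kappa\log(eD/\kappa)$. More generally, suppose $\mathcal Q$ has an $\varepsilon$-net of size $M$ in the supremum norm. Apply Theorem 1 to the net with $\kappa=1$. By (2) and the triangle inequality,
$$n\mathbb V(\hat\rho_{\rm SCDR})\le\Big(\sigma_*(\mathcal Q)+\varepsilon\big(\textstyle\sum_t\gamma^{2t}\mathbb E\omega_{0:t}^2\big)^{1/2}\Big)^2+C\Psi\big((1+\log M)/n\big).$$
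This covers models that are Lipschitz in a bounded, finite-dimensional parameter.

**Role of the Horizon.** The quantities $\sigma_*^2$ and $\Psi$ may themselves grow exponentially with $T$. Theorem 1 says that learning the model adds no further dependence on $T$. Our benchmark is that of MRDR. It differs from the Markov efficiency bound, which can be smaller and is attained under rate conditions on the estimated nuisance functions (Kallus & Uehara, 2020).

## 5 Lower Bounds

We show that the remainder in (3) is necessary on a simple family of MDPs. Fix any $T$ and any nondecreasing function $p:(0,1)\to(0,1/8]$ with $\int_0^11/p<\infty$.

A context $x$ is drawn uniformly from $(0,1)$, and the state records $x$ and the time. At each step, the agent either continues or exits to an absorbing state with zero reward. The evaluation policy always continues. The behavior policy continues with probability $p(x)^{1/T}$. The only reward is paid on continuing for the $T$-th time, and it is Bernoulli with an unknown mean depending on $x$.

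Call this family $\mathcal M_p$. We take $\gamma=1$, since another discount factor only rescales the problem by $\gamma^{T-1}$.

Let $w=\omega_{0:T-1}$. Under $\pi_e$ we have $w=1/p(x)$, which can have any law on $[8,\infty)$ with finite mean. Also, $\Psi_Y\le\Psi_w$ throughout $\mathcal M_p$. Define the worst-case excess of an estimator by
$$\mathcal R(\hat\rho,\mathcal Q)=\sup_{\mathcal M_p}\big\{n\mathbb E(\hat\rho-\rho)^2-\sigma_*^2(\mathcal Q)\big\}.$$

**Theorem 2.** *For every such $p$ and all integers $T,n,d\ge1$, there is a linear class $\mathcal Q$ of dimension at most $d$ with the following properties.*

*(i) Every estimator, biased or not, satisfies*
$$\mathcal R(\hat\rho,\mathcal Q)\ge\frac1{64}\Big[\Psi_w\Big(\frac{d+1}{n+1}\Big)-\Psi_w\Big(\frac1{n+1}\Big)\Big].$$
*The same holds for a subclass of at most $2^d$ models.*

*(ii) Every estimator that is unbiased on $\mathcal M_p$ satisfies $\mathcal R(\hat\rho,\mathcal Q)\ge\Psi_w(d/n)/208$.*

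*Proof.* See Appendix E. ∎

By Theorem 1 and part (ii), the minimax excess of unbiased estimators for the hardest $d$-dimensional class is of order $\Psi_w(d/n)$. The constants do not depend on $T$, $n$, $d$, or $p$.

Part (i) gives the same order for biased estimators and for finite classes, unless the top $1/(n+1)$ fraction of the ratios dominates the tail moment. It also shows that no estimator has vanishing excess uniformly over $d$-dimensional classes unless $d=o(n)$.

## 6 Conclusions

We replaced the asymptotic guarantee of MRDR by an oracle inequality that holds at every sample size and horizon whenever step-wise IS has finite variance. The cost of learning a model of complexity $d$ is, up to a constant, the second moment carried by the most extreme $d/n$ fraction of trajectories. This cost is unavoidable in the worst case.

Open directions include **1)** reducing the constant and testing the estimator empirically, **2)** avoiding the enumeration of all $M$ spaces for structured classes, and **3)** allowing an estimated behavior policy.

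## References

- Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- Azoury, K. and Warmuth, M. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- Belomestny, D., Iosipoi, L., Paris, Q., and Zhivotovskiy, N. Empirical variance minimization with applications in variance reduction and optimal control. *Bernoulli*, 2022.
- Bhattacharyya, A. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.
- Cao, W., Tsiatis, A., and Davidian, M. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*, 2009.
- Chernozhukov, V. et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
- Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. *ICML*, 2011.
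- Farajtabar, M., Chow, Y., and Ghavamzadeh, M. More robust doubly robust off-policy evaluation. *ICML*, 2018.
- Forster, J. and Warmuth, M. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.
- Foster, D., Rakhlin, A., and Sridharan, K. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
- Hazan, E. and Kale, S. Beyond the regret minimization barrier. *JMLR*, 2014.
- Jiang, N. and Li, L. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- Kallus, N. and Uehara, M. Intrinsically efficient, stable, and bounded off-policy evaluation for reinforcement learning. *NeurIPS*, 2019.
- Kallus, N. and Uehara, M. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.
- Lee, J. and Ma, C. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786, 2024.
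- Mou, W., Wainwright, M., and Bartlett, P. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.
- Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 2021.
- Plassier, V., Portier, F., and Segers, J. Risk bounds when learning infinitely many response functions by ordinary linear regression. arXiv:2006.09223, 2020.
- Robins, J., Rotnitzky, A., and Zhao, L. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- Rockafellar, R. T. and Uryasev, S. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 2002.
- Rubin, D. and van der Laan, M. Empirical efficiency maximization. *International Journal of Biostatistics*, 2008.
- Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
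- Thomas, P. and Brunskill, E. Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*, 2016.
- Vovk, V. Competitive on-line statistics. *International Statistical Review*, 2001.
- Wang, Y.-X., Agarwal, A., and Dudík, M. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.

## A Proofs of Section 3.2

Let $\pi_b$ be uniform on two actions, let $\pi_e$ choose the first, and let all rewards equal $1$. Then $Y=\omega_{0:0}\in\{0,2\}$ has variance $1$. The context $x\in\{0,1\}$ equals $1$ with probability $1/(m+1)$. The model is $Q(x,a;\beta)=\beta(1+Hx)$, where $H>0$.

For a deterministic $\pi_e$, MRDR is weighted least squares on the samples that agree with $\pi_e$, and here the weights are equal. With probability at least $1/(2e)$, all training contexts are $0$ and at least one sample agrees with $\pi_e$. On this event the fit is $\beta=1$, so $Y-G_Q=1+Hx(1-\omega_{0:0})$. Therefore
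$$n\mathbb V(\hat\rho_{\rm MRDR})\ge\frac{H^2}{2e(m+1)} .$$
Letting $H\to\infty$ proves Proposition 1. ∎

## B Proofs of Section 4.1

### B.1 Proof of Lemma 1

Write $G=G^z$, $\widetilde Y=Y\mathbf 1\{\Lambda\le1\}$, $k_t=\theta_t^\top\Sigma_t\theta_t$, and $K=\sum_t\lambda_tk_t$. Since $z_{t-1}=z_t+\Sigma_t\theta_t$ and $z_t=(1+\lambda_t)\theta_t$,
$$|z_{t-1}-u|^2\ge|z_t-u|^2+2(\theta_t-u)^\top\Sigma_t\theta_t+2\lambda_tk_t . \tag{6}$$
Taking $u=0$ gives $\sum_t(1+\lambda_t)k_t\le|z|^2/2$ and $|z_{T-1}|\le|z|$. Thus $G\in L^2$, $\mathbb EK<\infty$, and $|z^+|\le|z|+|Y|$.

Let $\Delta=u^\top F-G$. By (2) and the inequality $2(Y-\widetilde Y)\Delta-\Delta^2\le(Y-\widetilde Y)^2$,
$$\sigma^2(G)-\sigma^2(u^\top F)\le\mathbb E\big[2\widetilde Y\Delta-2G\Delta+(Y-\widetilde Y)^2\big].$$
By (2) and (6),
$$-2\mathbb E[G\Delta]=2\mathbb E\sum_t(\theta_t-u)^\top\Sigma_t\theta_t\le|z-u|^2-\mathbb E|z_{T-1}-u|^2-2\mathbb EK .$$
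Moreover,
$$|z^+-u|^2=|z_{T-1}-u|^2+2\widetilde Y(z_{T-1}-u)^\top F+\widetilde Y^2|F|^2 .$$
Put $R=z_{T-1}^\top F-G$. Combining the last three displays and using $|F|^2\le\Lambda$ gives
$$\sigma^2(G)-\sigma^2(u^\top F)\le|z-u|^2-\mathbb E|z^+-u|^2+\mathbb E\big[\widetilde Y^2\Lambda+(Y-\widetilde Y)^2+2\widetilde YR-2K\big]. \tag{7}$$

It remains to bound $R$. Telescoping $z_t^\top F_t$ yields
$$R=\sum_t\lambda_t\theta_t^\top f_t-\sum_t\theta_t^\top\Sigma_tF_{t-1}.$$
By Cauchy–Schwarz, the second sum has absolute value at most $\sum_t\sqrt{k_t\lambda_t\operatorname{tr}\Sigma_t}\le\sqrt{K\Lambda}$.

For the first sum, let $Z_t=\sum_{s\le t}\sqrt{\lambda_s}\,\theta_s^\top f_s$. This is a martingale with $\mathbb EZ_{T-1}^2=\mathbb EK$. The sequence $\lambda_t$ is nondecreasing and bounded by $\Lambda$, so summation by parts gives
$$\Big|\sum_t\sqrt{\lambda_t}\,(Z_t-Z_{t-1})\Big|\le\sqrt\Lambda\,\big(|Z_{T-1}|+\max_t|Z_t|\big).$$
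Doob's inequality gives $\mathbb E\max_tZ_t^2\le4\mathbb EK$. Hence $\sqrt K+|Z_{T-1}|+\max_t|Z_t|$ has $L^2$ norm at most $4\sqrt{\mathbb EK}$, and
$$2\mathbb E[\widetilde YR]\le8\sqrt{\mathbb E[\widetilde Y^2\Lambda]\,\mathbb EK}\le8\mathbb E[\widetilde Y^2\Lambda]+2\mathbb EK .$$
Substitute this into (7) and note that $9\widetilde Y^2\Lambda+(Y-\widetilde Y)^2\le9Y^2\min(\Lambda,1)$. ∎

### B.2 Proof of Proposition 2

Consider a stage of size $\ell$. We condition on the earlier stages, so its input $G\in L^2$ is fixed.

**Leverage.** For a new trajectory, put $\chi=\operatorname{tr}\big(S(A+S)^\dagger\big)$. The matrix $A+S$ is a sum of $\ell+1$ independent and identically distributed matrices. The corresponding $\ell+1$ traces add up to its rank, so $\mathbb E\chi\le k/(\ell+1)$.

If $\nu<T$, then
$$\chi=\operatorname{rank}(A+S)-\operatorname{tr}\big(A(A+S)^\dagger\big)\ge\operatorname{rank}(A+S)-\operatorname{rank}A\ge1 .$$
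If $\nu=T$, let $\mu_i$ be the eigenvalues of $(A^\dagger)^{1/2}S(A^\dagger)^{1/2}$. They sum to $L$, and $\chi=\sum_i\mu_i/(1+\mu_i)\ge L/(1+L)$. In both cases,
$$\mathbf 1\{\nu<T\}\le\chi,\qquad\min(L,1)\le2\chi .$$

Given $A$, let $F'$ be the martingale with increments $f_t\mathbf 1\{\sum_{s\le t}\operatorname{tr}\Sigma_s\le1\}$. It agrees with $F$ on $\{L\le1\}$, so
$$\min(\Lambda,1)\le\min(L,1)+\max_t|F_t'|^2 .$$
Doob's inequality gives $\mathbb E\max_t|F_t'|^2\le4\mathbb E\min(L,1)$. Consequently,
$$\mathbb P(\nu<T)\le k/\ell,\qquad\mathbb E\min(\Lambda,1)\le10k/\ell. \tag{8}$$

**One stage.** Fix a model in the span whose control variate $G^*$ is in $L^2$, and let $D=\mathbb E(G-G^*)^2$. Write
$$G^\circ=\tfrac14G+\tfrac34G^*=\beta^\top\sum_t\phi_t,\qquad u=A^{1/2}\beta,$$
with $\beta\in\mathbb R^k$ not depending on the data of this stage. Expanding the square and using (2),
$$\sigma^2(G^\circ)=\tfrac14\sigma^2(G)+\tfrac34\sigma^2(G^*)-\tfrac3{16}D,\qquad \mathbb E|z^{(1)}-u|^2=\ell\,\mathbb E(G-G^\circ)^2=\tfrac9{16}\ell D. \tag{9}$$

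Given $A$, we have $u^\top F=\sum_{t<\nu}\beta^\top\phi_t$, because $\phi_t\in\operatorname{range}A$ almost surely for $t<\nu$. Thus $u^\top F\in L^2$. The remainder $G^\circ-u^\top F$ is orthogonal to $u^\top F$ and vanishes on $\{\nu=T\}$. By (2),
$$\sigma^2(u^\top F)\le\sigma^2(G^\circ)+\mathbb E\big[Y^2\mathbf 1\{\nu<T\}\mid A\big].$$

Apply Lemma 1 to each of the $3\ell$ sweeps, conditionally on the preceding trajectories, and add the results. The squared distances are integrable and telescope. By convexity of $\sigma^2$, together with (1), (8) and (9), the output $G^{\rm new}$ satisfies
$$\begin{aligned}\mathbb E\sigma^2(G^{\rm new})&\le\sigma^2(G^\circ)+\frac{\mathbb E|z^{(1)}-u|^2}{3\ell}+9\Psi(10k/\ell)+\Psi(k/\ell)\\&\le\tfrac14\sigma^2(G)+\tfrac34\sigma^2(G^*)+91\Psi(k/\ell).\end{aligned}$$
Lemma 1 also shows that $G^{\rm new}\in L^2$.

**All stages.** Let the last stage have size $2^J$. Since one more stage does not fit, $m<4(2^{J+2}-1)<2^{J+4}$.

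Let $\epsilon_s$ be the expected excess over $\sigma^2(G^*)$ after the stage of size $2^s$. We have shown that
$$\epsilon_s\le\epsilon_{s-1}/4+91\Psi(k2^{-s}),\qquad\epsilon_{-1}\le\mathbb EY^2=\Psi(k).$$
By (1), $\Psi(k2^{-s})\le2^{J-s}\Psi(k2^{-J})$. Summing the geometric series and using $k\le2\kappa$ gives
$$\epsilon_J\le183\,\Psi(k2^{-J})\le183\cdot32\,\Psi(\kappa/m).$$
Taking the infimum over $G^*$ completes the proof. ∎

## C Proofs of Section 4.2

### C.1 Proof of Lemma 2

Consider a point of $\mathcal K$ with all $p_j>0$, and a direction $(\dot p,\dot q)$ with $\sum_j\dot p_j=0$. Let $\langle\cdot\rangle$ denote the average over $j\sim p$, and put
$$y_j=\frac{q_j}{p_j},\quad\eta_j=\frac{\dot p_j}{p_j},\quad\mu=\sum_j\dot q_j,\quad\zeta_j=\frac{\dot q_j}{p_j}-\mu,\quad I=\langle\eta^2\rangle,\quad h=\langle\zeta^2\rangle .$$
Then $|y_j|\le1$, $\langle\eta\rangle=\langle\zeta\rangle=0$, and $v=\langle(y-\bar y)^2\rangle$. Differentiating in the given direction gives
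$$\dot v=2\langle(y-\bar y)\zeta\rangle-\langle(y^2-\bar y^2)\eta\rangle,\qquad\ddot v=2\langle(\zeta-y\eta)^2\rangle-4\mu\langle(y-\bar y)\eta\rangle .$$
By Cauchy–Schwarz and the inequality $2(a-b)^2\ge a^2-2b^2$,
$$|\dot v|\le2\sqrt v\,(\sqrt h+\sqrt I),\qquad\ddot v\ge h-2I-4|\mu|\sqrt{vI}.$$
Put $\iota=|\mu|\sqrt v$. The second derivative of $(24+\bar y^2)v$ is
$$\begin{aligned}(24+\bar y^2)\ddot v+4\bar y\mu\dot v+2\mu^2v&\ge24h-50I-108\iota\sqrt I-8\iota\sqrt h+2\iota^2\\&\ge8h-2966I .\end{aligned}$$
The last step uses $108\iota\sqrt I\le\iota^2+2916I$ and $8\iota\sqrt h\le\iota^2+16h$. The second derivative of $\sum_jp_j\log p_j$ equals $I$. Hence $\ddot W\ge8h\ge0$, and $W$ is convex on $\mathcal K$ by continuity.

Suppose now that all $p'_j>0$. Along the segment from $(p,q)$ to $(p',q')$,
$$h(s)=\sum_j\frac{\dot q_j^2}{p_j+s(p_j'-p_j)}-\mu^2$$
is nonnegative and convex in $s\in[0,1]$. By Jensen's inequality, the remainder in the first-order Taylor expansion of $W$ is at least
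$$8\int_0^1(1-s)h(s)\,ds\ge8\int_0^1\min(s,1-s)h(s)\,ds\ge2h(1/2).$$
The first-order term has mean zero, which proves the inequality in this case. Both sides are continuous up to the boundary, because $|\dot q_j|\le2\tilde p_j$. The general case follows. ∎

### C.2 Proof of Lemma 3

Write $J(g)=\mathbb E_tU_\tau(\alpha',b')$ and $\|g\|^2=\mathbb E_tg^2$. Note that
$$-c_j=\tfrac32g^2-gg_{t,j}-\tfrac12g_{t,j}^2 .$$
The function $U_\tau$ is convex. Adding a constant to all coordinates of $\alpha$ adds that constant to $U_\tau$. In the supremum norm, $U_\tau$ is $1$-Lipschitz in $\alpha$ and $\tau$-Lipschitz in $b$. Therefore $J(g)-\frac32\|g\|^2$ is convex, and
$$J(g)\ge J(0)+\tfrac32\|g\|^2-\|g\|\big(\|\max_j|g_{t,j}|\|+2\tau\big).$$
So $J$ has a unique minimizer, and it obeys the stated norm bound. The minimizer is measurable in the inputs, because it is unique and $J$ is continuous in $g$ and measurable in the inputs.

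By the definition of $U_\tau$, $J(g)$ is a maximum over all maps $a\mapsto(p'(a),q'(a))\in\mathcal K$. These maps form a compact convex set. The objective is continuous, convex in $g$, and concave in the map. Under these conditions, the minimax theorem of Sion (1958) allows the infimum over $g$ and the maximum to be exchanged. It therefore suffices to find, for each map, a $g$ for which the objective is at most $U_\tau(\alpha,b)$.

Fix a map, let $(p,q)$ be its mean under $\mathbb E_t$, and define $\tilde p$ and $\dot q$ as in Lemma 2. By (5) and $\mathbb E_t\delta_j=0$, the objective equals
$$p^\top\alpha+\tau q^\top b-\tau^2\mathbb E_tW(p',q')+\mathbb E_t\sum_j\Big[2(\tau\dot q_j-\tilde p_jg)\delta_j-\tfrac12\tilde p_j\delta_j^2\Big].$$
Choose $g=\tau\sum_j\dot q_j$, which has mean zero. Terms with $\tilde p_j=0$ vanish. Completing the square in each $\delta_j$ bounds the last sum by
$$2\sum_j\frac{(\tau\dot q_j-\tilde p_jg)^2}{\tilde p_j}=2\tau^2\Big[\sum_j\frac{\dot q_j^2}{\tilde p_j}-\Big(\sum_j\dot q_j\Big)^2\Big].$$
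By Lemma 2, the objective is at most $p^\top\alpha+\tau q^\top b-\tau^2W(p,q)\le U_\tau(\alpha,b)$. ∎

### C.3 Proof of Proposition 3

We have $\tau_i\in L^2$, so the norm bound in Lemma 3 shows that all played increments are in $L^2$. Hence the potential is integrable at every step. By Lemma 3, its expectation does not increase within a trajectory.

Since $v\ge0$, with equality when $q$ is a multiple of $p$,
$$U_\tau(\alpha,0)=\max_p\Big\{p^\top\alpha-3000\tau^2\sum_jp_j\log p_j\Big\}\ge\max_j\alpha_j. \tag{10}$$
Taking $q=(\widetilde Y_i/\tau_i)p$, or $q=0$ if $\tau_i=0$, shows that
$$U_{\tau_i}(\alpha+\widetilde Y_ib,0)\le U_{\tau_i}(\alpha,b).$$
Thus the update at the end of a trajectory does not increase the potential.

By (10), raising the scale from $\tau_i$ to $\tau_{i+1}$ adds at most $3000(\tau_{i+1}^2-\tau_i^2)\log M$. The initial potential is zero because $\tau_1=0$. Therefore the final vector $\alpha$ satisfies, for every $j$,
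$$\mathbb E\alpha_j\le3000\log M\;\mathbb E\tau_m^2\le6000\,\mathbb E\Gamma_m .$$

Let $\Delta_i=G_j-G^{(i)}$, evaluated on trajectory $i$. By (5) and (2),
$$\mathbb E\alpha_j=\sum_i\mathbb E\big[2\widetilde Y_i\Delta_i-2G^{(i)}\Delta_i-\Delta_i^2/2\big].$$
Using (2) again, with $2(Y_i-\widetilde Y_i)\Delta_i-\Delta_i^2/2\le2(Y_i-\widetilde Y_i)^2$, we get
$$\sum_i\big(\mathbb E\sigma^2(G^{(i)})-\sigma^2(G_j)\big)\le\mathbb E\alpha_j+2\,\mathbb E\sum_i(Y_i-\widetilde Y_i)^2 .$$

If $Y_i^2>\tau_i^2$, then the smallest term of $\Gamma_{i-1}$ is less than $Y_i^2/2$, so $\Gamma_i-\Gamma_{i-1}\ge Y_i^2/2$. Hence $\sum_i(Y_i-\widetilde Y_i)^2\le2\Gamma_m$. The right side of the last display is thus at most
$$6004\,\mathbb E\Gamma_m\le6004\,m\,\Psi(\lceil\log M\rceil/m).$$
Divide by $m$ and use the convexity of $\sigma^2$. ∎

## D Proof of Theorem 1

If $n<24$, step-wise IS is unbiased and $\mathbb V(Y)\le\Psi(1)\le24\Psi(d/n)$.

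Let $n\ge24$, so that $m\ge4$ and $m\ge n/12$. Apply Proposition 2 to each of the $M$ spaces. If $M\ge2$, apply Proposition 3 conditionally on the resulting control variates. The expectation of a minimum is at most the minimum of the expectations. Both $\kappa$ and $\lceil\log M\rceil$ are at most $d$. So, for each fold,
$$\mathbb E\sigma^2(\widehat G_b)\le\sigma_*^2(\mathcal Q)+12004\,\Psi(d/m)\le\sigma_*^2(\mathcal Q)+C\Psi(d/n).$$

Let $X_i$ be the $i$-th summand in (4) minus $\rho$. It has mean zero given all trajectories other than $\xi^{(i)}$, so SCDR is unbiased. Also, $\mathbb EX_i^2=\mathbb E\sigma^2(\widehat G_b)$ when $i$ is in fold $b+1$.

Take $i\ne j$. In a cycle of length three, no two folds precede each other, and no fold precedes itself. After exchanging $i$ and $j$ if necessary, $X_i$ therefore does not depend on $\xi^{(j)}$. Conditioning on all trajectories except $\xi^{(j)}$ gives $\mathbb E[X_iX_j]=0$. Hence $n\mathbb V(\hat\rho_{\rm SCDR})=\frac1n\sum_i\mathbb EX_i^2$, which proves (3). ∎

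## E Proofs of Section 5

Let $O$ indicate that a trajectory continues $T$ times, and let $r$ be its final reward. Then $w=O/p(x)$ and $Y=wr$. Consider a model that equals $f(x)$ for continuing and zero otherwise. Its control variate telescopes to $f(x)(w-1)$, so
$$Y-G_Q=w\,(r-f(x))+f(x). \tag{11}$$

Put $N=n+1$ and $\mu(x)=\int_0^xp$. The decreasing rearrangement of $w$ is, almost everywhere, $w^*(u)=1/p(\mu^{-1}(u))$ for $u<\mu(1)$, and zero beyond $\mu(1)$. Define the intervals
$$I_j=\{x:(j-1)/N<\mu(x)\le j/N\},\qquad\text{of length}\quad|I_j|=\int_{(j-1)/N}^{j/N}w^* .$$
Let $\mathcal Q$ consist of the models with $f\in\operatorname{span}(\mathbf 1_{I_1},\dots,\mathbf 1_{I_d})$.

### E.1 Proof of Theorem 2(i)

We place a prior on the reward function, as in Wang et al. (2017). Call $j\le d$ *full* if $j/N\le\mu(1)$. On each full interval, let the reward be a constant $\theta_j$, where the $\theta_j$ are independent Bernoulli$(1/4)$ variables. Let the reward be zero elsewhere. All sums below run over full $j$. In particular, $\rho=\sum_j\theta_j|I_j|$.

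The $\theta_j$ remain independent given the data. With probability $(1-1/N)^n$, no trajectory has $x\in I_j$ and $O=1$, and then $\theta_j$ keeps its prior law. Since $n(1-1/N)^n=N(1-1/N)^N\ge N/4$, the Bayes risk of every estimator satisfies
$$n\mathbb E(\hat\rho-\rho)^2\ge\frac{3N}{64}\sum_j|I_j|^2 .$$

By (11), the model $f=\sum_j\theta_j\mathbf 1_{I_j}$ has variance at most $\sum_j\theta_j|I_j|$. Since $N|I_j|\ge8$, the prior mean of this bound is
$$\frac14\sum_j|I_j|\le\frac{2N}{64}\sum_j|I_j|^2 .$$
Thus $\mathcal R\ge\frac1{64}\sum_jN|I_j|^2$. Only models with coefficients in $\{0,1\}$ were used, and there are at most $2^d$ of them.

Because $w^*$ is nonincreasing, $N|I_j|^2\ge\int_{j/N}^{(j+1)/N}(w^*)^2$. For $j\le d$ that is not full, this integral vanishes. Summing over $j\le d$ proves (i). ∎

### E.2 Proof of Theorem 2(ii)

We recover the term $\Psi_w(1/N)$ by a second-order variance bound of the type introduced by Bhattacharyya (1946). Put
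$$I=I_1,\qquad s=\int_I\frac1p=\Psi_w(1/N),\qquad s'=s-|I| .$$
Then $|I|\le s/8$ and $\int_Ip\le1/N$.

For $q\in(0,1)$, let the reward be Bernoulli$(q)$ on $I$ and zero elsewhere, and put $v_q=q(1-q)$. We may assume that $\hat\rho$ has finite variance at $q=1/2$, since otherwise $\mathcal R=\infty$. Every law used below has a bounded density with respect to this one, polynomial in the parameter being varied. Differentiation under the expectation is therefore valid.

Define
$$C_i=\mathbf 1_I(x_i)O_i(r_i-q),\qquad B_i=\mathbf 1_I(x_i)(w_i-1),$$
$$A=\sum_i\frac{C_i}{p(x_i)},\qquad B=\sum_iB_i,\qquad D=\sum_{i\ne j}B_iC_j ,$$
where $i$ and $j$ index trajectories. The variables $A$, $B$ and $D$ have mean zero and are mutually orthogonal. Their second moments are
$$\mathbb E_qA^2=nv_qs,\qquad\mathbb E_qB^2=ns',\qquad\mathbb E_qD^2=n(n-1)s'v_q\int_Ip\le ns'v_q .$$

Perturb the mean reward on $I$ to $q+\varepsilon h(x)$, with $h$ bounded. Differentiating $\mathbb E\hat\rho=\rho$ at $\varepsilon=0$ gives
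$$\mathbb E_q\Big[\hat\rho\sum_ih(x_i)C_i\Big]=v_q\int_Ih .$$
By truncation and Cauchy–Schwarz, this extends to every $h$ with $\int_Ih^2p<\infty$. The choices $h=1/p$ and $h=1/p-1$ yield
$$\mathbb E_q[\hat\rho A]=v_qs,\qquad\mathbb E_q\Big[\hat\rho\sum_iB_iC_i\Big]=v_qs' .$$

Let $\varphi(q)=\mathbb E_q[\hat\rho B]/s'$, which is a polynomial in $q$. The score for $q$ is $\sum_jC_j/v_q$, so
$$\varphi'(q)=1+\frac{\mathbb E_q[\hat\rho D]}{v_qs'} .$$
Bessel's inequality for $A$, $B$ and $D$ now gives
$$n\mathbb V_q(\hat\rho)\ge v_qs+s'\big[\varphi(q)^2+v_q(1-\varphi'(q))^2\big].$$

By (11), the model $f=q\mathbf 1_I$ has variance at most $v_qs+q^2|I|$. Averaging the excess over $q\in(0,1)$ gives
$$\mathcal R\ge s'\mathcal J-\frac{|I|}3,\qquad\text{where}\quad\mathcal J=\int_0^1\big[\varphi^2+v_q(1-\varphi')^2\big]dq .$$
Integration by parts and Cauchy–Schwarz give
$$\frac16=\int_0^1v_q\,dq=\int_0^1\big[v_q(1-\varphi')+(2q-1)\varphi\big]dq\le\sqrt{\big(\tfrac16+\tfrac13\big)\mathcal J}.$$
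Hence $\mathcal J\ge1/18$, and $\mathcal R\ge(s-7|I|)/18\ge s/144$.

Combining this with part (i),
$$(64+144)\,\mathcal R\ge\Psi_w\Big(\frac{d+1}{n+1}\Big)\ge\Psi_w(d/n).$$
The last inequality holds because $(d+1)/(n+1)\ge\min(d/n,1)$. ∎
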